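# Maximal spacings under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Janson's Gumbel law for the multivariate maximal spacing from independent samples to strictly stationary sequences. The marginal density is assumed positive and Hölder on a compact support with regular boundary, and the bivariate densities are assumed uniformly bounded. The law then holds, with unchanged normalisation and in every dimension, if the strong mixing coefficients are $O(q^{-b})$ for some $b>1/2$. The exponent $1/2$ is sharp: for every $b<1/2$ we construct a sequence for which even the first-order asymptotics fail. The law also holds under absolute regularity with any $b>0$, and under $\theta$-weak dependence with $b>6$. For non-convex supports with the rolling ball property, in the strongly mixing case $b>1/2$, we deduce an automatic choice of the radius of the $R$-convex hull. The resulting estimator attains, in probability, the rate of the independent case.

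**Keywords:** stationary process, strong mixing, weak dependence, maximal spacing, Gumbel law, $R$-convex hull, set estimation

## 1. Introduction

A home range is usually inferred from the successive positions $\mathbb X_n=\{X_1,\dots,X_n\}\subset\mathbb R^d$ of an animal. One must then decide whether an empty patch among these positions is a real gap in the range $S$ or an accident of sampling. When $S$ is estimated by the $R$-convex hull
$$C_R(\mathbb X_n)=\Big(\bigcup_{\mathring B(x,R)\cap \mathbb X_n=\emptyset}\mathring B(x,R)\Big)^c,$$
this decision amounts to the choice of $R$. The natural yardstick is the *maximal spacing*, the size of the largest hole that the sample leaves inside $S$.

For independent data this statistic is well understood. It was studied in several dimensions by Deheuvels [5]. Janson [7] found its Gumbel limit for uniform samples, and Aaron, Cholaquidis and Fraiman [1] extended the limit to Hölder densities. Rodríguez-Casal and Saavedra-Nieves [14, 15] built their data-driven choice of $R$ on it. See [10, 12] for recent developments, again for independent samples.

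For stationary sequences, Kallel and Louhichi [8] bound the Hausdorff distance between the sample and its support. Aaron, Doukhan and Reboul [2] obtain rates for $C_R(\mathbb X_n)$ with $R$ fixed, under strong mixing and $\theta$-weak dependence. They single out the automatic choice of $R$ as the hardest remaining question, since the limit law of the maximal spacing is not available for dependent data.

In this paper we prove that limit law under the assumption of bounded bivariate densities, which is condition (M3) of [2]. We also locate the polynomial strong mixing rate that it requires: the critical exponent is $1/2$, whatever the dimension. In particular the mixing coefficients need not be summable. The threshold is specific to strong mixing, since under absolute regularity every polynomial rate is enough.

The difficulty is that the law depends on about $n$ rare events, each of probability about $1/n$, whereas the mixing coefficients may be nearly as large as $n^{-1/2}$. Their errors cannot be added event by event, and strong mixing provides no coupling with independent blocks. Our main step shows that different large holes are seldom filled at nearly the same time. It is proved by an induction that uses the two directions of time in turn.

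Section 2 gives the framework and a general comparison theorem. Section 3 deals with the maximal spacing and Section 4 with the choice of $R$. The proofs are in Section 5, and Section 6 lists what remains open.

## 2. General framework

Let $\mathbf X=(X_t)_{t\in\mathbb Z}$ be strictly stationary with values in $\mathbb R^d$ and marginal law $\mu$. Let $\mathbf Y=(Y_t)$ be i.i.d. with law $\mu$ and independent of $\mathbf X$, and put $\mathbb Y_n=\{Y_1,\dots,Y_n\}$.

### 2.1. Notation

- $B(x,r)$ and $\mathring B(x,r)$ are the closed and open balls, $\omega_d$ is the volume of $B(0,1)$, and $d_H$ is the Hausdorff distance. We write $S\ominus\varepsilon B=\{x: B(x,\varepsilon)\subset S\}$.
- Time intervals are intervals of integers. A set $A$ is *visited* during $I$ if $X_t\in A$ for some $t\in I$, and *missed* otherwise.
- $u_n\preceq v_n$ means $u_n\le n^{o(1)}v_n$, uniformly in the sets and times involved.

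### 2.2. Dependence conditions

Let $\mathcal F_i^j=\sigma(X_t,\ i\le t\le j)$. The strong mixing coefficients are
$$\alpha(q)=\sup\{|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)| : E\in\mathcal F_{-\infty}^0,\ F\in\mathcal F_q^\infty\}.$$
The maximal correlation between the same $\sigma$-fields is denoted by $\rho(q)$, so that $\alpha(q)\le\rho(q)$. The absolute regularity coefficient $\beta(q)$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge q}$ and the product of their laws. Finally, as in [2, 4], $\theta(q)$ is the smallest constant such that
$$|\operatorname{cov}(W,h(X_{i_1},\dots,X_{i_v}))|\le v\operatorname{Lip}(h)\,\theta(q)$$
for all $i_1,\dots,i_v\ge q$ and all $\mathcal F_{-\infty}^0$-measurable $W$ with $|W|\le1$. The Lipschitz constant refers to the sum of the distances between coordinates.

We consider three alternative conditions:

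- **(A)** $\alpha(q)=O(q^{-b})$ for some $b>1/2$;
- **(B)** $\beta(q)=O(q^{-b})$ for some $b>0$;
- **(T)** $\theta(q)=O(q^{-b})$ for some $b>6$.

Each is used together with

- **(J)** there is $C_0$ such that $\mathbb P(X_0\in A,\,X_q\in A')\le C_0\,\mu(A)\mu(A')$ for all $q\ge1$ and all Borel sets $A,A'$.

If $\mu$ has a density bounded above and below on its support, (J) says exactly that the pairs $(X_0,X_q)$ have uniformly bounded densities. Nothing is assumed about joint densities of higher order.

### 2.3. A key result: comparison with an independent sample

**Definition 1.** A sequence $(\mathcal A_n)$ of finite families of Borel sets is *regular* if there are measurable partitions of $\mathbb R^d$, depending on $n$, whose cells we call *pixels*, such that:

1. each member of $\mathcal A_n$ is a union of $\preceq1$ pixels, and each pixel lies in $\preceq 1$ members;
2. $(1-o(1))\dfrac{\ln n}{n}\le\mu(A)\preceq\dfrac1n$, uniformly in $A\in\mathcal A_n$.

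**Theorem 1.** *Assume (A) and (J). For every regular sequence $(\mathcal A_n)$,*
$$\mathbb P(\exists A\in\mathcal A_n: A\cap\mathbb X_n=\emptyset)-\mathbb P(\exists A\in\mathcal A_n: A\cap\mathbb Y_n=\emptyset)\longrightarrow0 .$$

## 3. The maximal spacing

### 3.1. Distributional background

We work under the following assumption.

- **(H)** $\mu$ has a compact support $S$ and a density $f$ whose restriction to $S$ is positive and Hölder continuous. For some $d'<d$, $\partial S$ can be covered by $O(\varepsilon^{-d'})$ balls of radius $\varepsilon$.

Fix a convex body $K$ with volume 1 and barycentre $0$. The maximal spacing is
$$V_n=\sup\big\{v:\ \exists x\in S,\ \ x+(v/f(x))^{1/d}K\subset S\setminus\mathbb X_n\big\}.$$
Put $z_n=\ln n+(d-1)\ln\ln n+\ln a_K$, where $a_K>0$ is Janson's constant. For a ball,
$$a_K=\frac1{d!}\left(\frac{\sqrt\pi\,\Gamma(d/2+1)}{\Gamma((d+1)/2)}\right)^{d-1}.$$
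The result that we use from [7] (uniform case) and [1] is that, for an i.i.d. sample satisfying (H),
$$\mathbb P(nV_n-z_n\le y)\longrightarrow\exp(-e^{-y}),\qquad y\in\mathbb R. \tag{1}$$

### 3.2. Main theoretical results

**Theorem 2.** *Assume (H), (J), and one of (A), (B), (T). Then (1) holds.*

**Theorem 3.** *Let $0<b<1/2$. There is a strictly stationary sequence with uniform marginal on $[0,1]^d$, bivariate densities bounded by $4$, and $\alpha(q)\le\rho(q)\le q^{-b}$ for all $q\ge1$, which has the following property. For some $c>1$ and some sequence $n_j\to\infty$,*
$$\mathbb P(n_jV_{n_j}\ge c\ln n_j)\longrightarrow1 .$$

**Remark 1.** Condition (J) cannot simply be dropped, however fast the mixing. If $X_t=Y_{t-\epsilon_t}$ with independent fair bits $\epsilon_t$, then $\mathbf X$ is 1-dependent. Its sample consists of about $3n/4$ distinct i.i.d. points, so $nV_n/\ln n\to4/3$ in probability.

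### 3.3. Main arguments for Theorems 1, 2 and 3

We ignore logarithms in this outline. Among $n$ candidate holes, about $n^{1-s}$ are missed during $sn$ steps. Each half of the sample thus leaves $\sqrt n$ candidates, and forcing the two lists to share one element creates a correlation of only $n^{-1/2}$. This is the idea behind Theorem 3.

For Theorem 1 we replace $\mathbf X$ by $\mathbf Y$ one short window at a time, as in Lindeberg's method.

- Windows with a single visit to the relevant holes are handled by a covariance inequality in Hilbert space, at a total cost close to $\sqrt n\,\alpha(n)$.
- For windows with two visits, the same inequality would cost $n\,\alpha(n)$. We show instead that the holes left by $sn$ observations are mostly filled at times almost $n^s$ apart.
- To prove this separation, take two holes that are filled at close times and follow them into the past. They survive together at the independent rate, unless their previous visits also occur at close times. That exception is controlled by the separation property of the reversed sequence at a finer scale.

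The separation property plays the part of Leadbetter's condition $D'$ in extreme value theory [9]. The principle that only simultaneous jumps can spoil independence goes back to Meyer [11].

## 4. Automatic choice of the radius

### 4.1. Distributional background

Let $d\ge2$. Assume that $S$ has the inside and outside rolling ball properties for some radius $R_1>0$. Thus each $p\in\partial S$ has a unit vector $\eta_p$ such that $B(p-R_1\eta_p,R_1)\subset S$ and $\mathring B(p+R_1\eta_p,R_1)\cap S=\emptyset$. Then $C_{R_1}(S)=S$ and, for $p,p'\in\partial S$ (see [16]),
$$\|\eta_p-\eta_{p'}\|\le\|p-p'\|/R_1,\qquad |\langle p-p',\eta_{p'}\rangle|\le\|p-p'\|^2/(2R_1).\tag{2}$$
The target is $R_*=\sup\{R: C_R(S)=S\}$. We consider the non-convex case $R_*<\infty$.

Our selector is a variant of those of [14, 15]. Let $Q(x)$ be the cube containing $x$ in a grid of side $h_n=\exp(-\sqrt{\ln n})$, and set
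$$\widehat f_n(x)=\max\Big(\frac1{\ln n},\ \frac{\#\{1\le t\le n: X_t\in Q(x)\}}{nh_n^d}\Big).$$
Take $K$ to be a ball and let $y_n\in\mathbb R$. Define $\widehat R_n$ as the supremum of those $R>0$ for which
$$n\,\omega_d\,s^d\,\widehat f_n(x)\le z_n+y_n\quad\text{whenever}\quad \mathring B(x,s)\subset C_R(\mathbb X_n)\setminus\mathbb X_n .$$
This rule requires no knowledge of $f$, $R_1$ or the mixing coefficients.

### 4.2. Main theoretical result

**Theorem 4.** *Assume (H), (J), (A), the two rolling ball properties, and $R_*<\infty$.*

1. *If $y_n=y$ is fixed, then $\liminf\mathbb P(\widehat R_n\ge R_*)\ge\exp(-e^{-y})$, and $\mathbb P(\widehat R_n\le R')\to1$ for every $R'>R_*$.*
2. *If $y_n\to\infty$ and $y_n\le\ln n$, then $\widehat R_n\to R_*$ in probability. Moreover there is a constant $C$ such that $\widehat S_n=C_{\widehat R_n/2}(\mathbb X_n)$ satisfies, with probability tending to one,*
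$$\max\big(d_H(\widehat S_n,S),\,d_H(\partial\widehat S_n,\partial S)\big)\le C\Big(\frac{\ln n}{n}\Big)^{2/(d+1)}.$$

This is the rate obtained in [13] for independent data and a known radius. Under polynomial mixing, Theorem 2 of [2] requires $b>1$ and loses a power of $n$. That theorem, on the other hand, is almost sure, does not assume (J), and allows $f$ to vanish at $\partial S$.

## 5. Detailed proofs

### 5.1. Preliminary results

In Subsections 5.1–5.3 we assume (A) and (J), $\mathcal A=\mathcal A_n$ is regular, and $n$ is large. The reversed sequence $(X_{-t})$ satisfies the same assumptions, so every statement also applies to it.

Decreasing $b$ if necessary, write $b=\frac12+\sigma$ with $0<\sigma\le\frac12$. Fix $0<\gamma\le\sigma^2/12$ such that $1/\gamma$ is an integer, and put
$$\tau=\gamma^2/8,\qquad k_0=1/\tau,\qquad m_k=n^{1-k\tau},\qquad \delta_k=n^{k\tau-\gamma},$$
$$\ell=\lfloor\tau n\rfloor,\qquad w=\lfloor n^{1-2\gamma}\rfloor,\qquad g=\lfloor n^{1-3\gamma}\rfloor .$$
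The integer $k_0$ does not depend on $n$, so the relation $\preceq$ can be iterated over indices $k\le k_0$. We have
$$\sqrt n\,\alpha(g)\le\frac{n}{\sqrt w}\,\alpha(g)\preceq n^{4\gamma-\sigma}\le n^{-10\gamma}.\tag{3}$$

By regularity, each point lies in $\preceq1$ members of $\mathcal A$, each member meets $\preceq1$ members, and $\#\mathcal A\preceq n$. By (J) and Bonferroni's inequality, for every Borel set $E$ and every interval $I$ of length $j$,
$$j\mu(E)-C_0j^2\mu(E)^2\le\mathbb P(E\text{ is visited during }I)\le j\mu(E).\tag{4}$$

All random vectors and random subfamilies of $\mathcal A$ below take finitely many values. The first lemma is the covariance inequality of Dehling and Philipp [6]. The norms are Euclidean.

**Lemma 1.** *If the vector $u$ is $\mathcal F_{-\infty}^t$-measurable and the vector $v$ is $\mathcal F_{t+q}^\infty$-measurable, then*
$$|\mathbb E\langle u,v\rangle-\langle\mathbb Eu,\mathbb Ev\rangle|\le8\,\alpha(q)\sup\|u\|\,\sup\|v\| .$$

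*Proof.* Let $(E_i)$ and $(F_j)$ be the level sets of $u$ and $v$, and put $a_{ij}=\mathbb P(E_i\cap F_j)-\mathbb P(E_i)\mathbb P(F_j)$. For all signs $s_i,s'_j$ we have $|\sum a_{ij}s_is'_j|\le4\alpha(q)$. Apply Grothendieck's inequality, whose real constant is less than 2. ∎

Rare events may leave very many holes, so we truncate. Cut $\mathbb Z$ into the blocks $(i\ell,(i+1)\ell]$. A *span of order $k$* is a union of $k$ consecutive blocks, with $0\le k\le k_0$. Let $M(I)$ be the set of members missed during the span $I$. Call $I$ *typical* if $\#M(I')\le n^\tau m_{k'}$ for every span $I'\subset I$, where $k'$ is the order of $I'$.

Put $M^\circ(I)=M(I)$ if $I$ is typical, and $M^\circ(I)=\emptyset$ otherwise. This set depends only on the observations in $I$, is unchanged when their order is reversed, and decreases as $I$ grows. Define
$$M_k=M^\circ((-k\ell,0]),\qquad T_A=\min\{t\ge1: X_t\in A\}.$$
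Then $M_0=\mathcal A$, and $\#M_k\le n^\tau m_k$ always.

**Lemma 2.**

1. *A given member is missed during $(g,\ell]$ with probability $\preceq n^{-\tau}$. Two given disjoint members are both missed with probability $\preceq n^{-2\tau}$.*
2. *$\mathbb E\#M_k\preceq m_k$, and $(0,k_0\ell]$ is typical with probability tending to one.*
3. *If $j\le k\le k_0$ and $\mathcal D\subset M_j$ depends only on $(X_t)_{t>-j\ell}$, then*
$$\mathbb E\#(\mathcal D\cap M_k)/m_k\preceq\mathbb E\#\mathcal D/m_j+n^{-\gamma}.$$

*Proof.* Let $E$ be the member, or the union of the two members. The intervals $(iw+g,(i+1)w]$, for $0\le i<\lfloor\ell/w\rfloor$, lie in $(g,\ell]$. By (4), $E$ is visited during each of them with probability $(1-o(1))w\mu(E)$. It is therefore missed during all of them with probability at most
$$\exp\big(-(1-o(1))\ell\mu(E)\big)+(\ell/w)\alpha(g).$$
This gives point 1.

Now let $k<k_0$ and let $\mathcal D\subset M_k$ be $\mathcal F_{-\infty}^0$-measurable. Apply Lemma 1 with $u_A=\mathbf 1\{A\in\mathcal D\}$ and $v_A=\mathbf 1\{A\text{ is missed during }(g,\ell]\}$. We have $\|u\|\le n^\tau m_k$ and $\|v\|\preceq\sqrt n$. By point 1 and (3),
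$$\mathbb E\#\{A\in\mathcal D: T_A>\ell\}\preceq n^{-\tau}\mathbb E\#\mathcal D+n^{-\gamma}m_{k+1}.\tag{5}$$
With $\mathcal D=M_k$, stationarity and induction give $\mathbb E\#M_k\preceq m_k$.

If $(0,k_0\ell]$ is not typical, it contains a span of minimal order $k+1$ that violates the size bound. The first $k$ blocks of this span form a typical span. By (5) and Markov's inequality, this has probability $\preceq n^{-\tau}$ for each of the boundedly many possible spans. Point 2 follows.

Point 3 is obtained by applying (5) to the reversed sequence $k-j$ times. ∎

Let $A^*$ be the union of the members that meet $A$, so that $\mu(A^*)\preceq1/n$. Call $A$ *doubled* if $A^*$ is visited at two distinct times of $[1,2\ell]$ at distance at most $n^{1-\gamma}$. By (J), this has probability $\preceq n^{-\gamma}$. Lemma 2(3) with $j=0$ yields
$$\mathbb E\#\{A\in M_k: A\text{ is doubled}\}\preceq n^{-\gamma}m_k.\tag{6}$$

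### 5.2. Separation of the first visits

Call $A\in M_k$ *$\delta$-crowded* (in $M_k$) if $T_A\le2\ell$ and $0<T_A-T_{A'}\le\delta$ for some $A'\in M_k$. This property is decided by the observations up to time $T_A$. Among uncrowded members, the distinct values of $T_A$ in $[1,2\ell]$ are more than $\delta$ apart.

Let $c_k(\delta)$ be the expected number of $\delta$-crowded members of $M_k$, divided by $m_k$. We take the larger of its values for $\mathbf X$ and for the reversed sequence. Note that $c_k(\delta)=0$ when $\delta<1$.

**Lemma 3.** *Let $k<k_0$. Let $(\lambda_{AA'})$ be a symmetric, non-negative, $\mathcal F_{-\infty}^0$-measurable matrix with row sums at most 1. Assume that $\lambda_{AA'}=0$ unless $A$ and $A'$ are disjoint members of $M_k$. Then*
$$\mathbb E\sum_{A,A'}\lambda_{AA'}\mathbf 1\{T_A\wedge T_{A'}>\ell\}\preceq n^{-2\tau}\,\mathbb E\sum_{A,A'}\lambda_{AA'}+m_k\big(n^{-\gamma}+c_k(n^{-\gamma}\delta_k)\big).$$

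*Proof.* Suppose first that $k\tau\le\sigma/2$. Apply Lemma 1 to vectors indexed by the disjoint pairs, with $u=\lambda$ and with $v_{AA'}$ the indicator that both sets are missed during $(g,\ell]$. Then $\|u\|\preceq\sqrt n$ and $\|v\|\preceq n$. The error is
$$\preceq n^{3/2}\alpha(g)\preceq n^{1-\sigma+3\gamma}\le n^{-\gamma}m_k,$$
and Lemma 2(1) bounds the main term.

From now on $k\tau>\sigma/2$. Put $\delta=n^{-\gamma}\delta_k$, so that $\delta\ge n^{\sigma/4}$ and $n/\delta=n^{2\gamma}m_k$.

*Step 1: reduction to close visits.* For $0\le i\le\lfloor\ell/w\rfloor$ let
$$\Sigma_i=\sum_{A,A'}\lambda_{AA'}\mathbf 1\{T_A\wedge T_{A'}>iw\}.$$
For a fixed $i<\lfloor \ell/w\rfloor$, take
$$u_A=\sum_{A'}\lambda_{AA'}\mathbf 1\{T_A\wedge T_{A'}>iw\},\qquad v_A=\mathbf 1\{A\text{ is visited during }(iw+g,(i+1)w]\}.$$
Expanding $(1-v_A)(1-v_{A'})$ and using the symmetry of $\lambda$, we get
$$\Sigma_{i+1}\le\Sigma_i-2\langle u,v\rangle+\sum_{A,A'}\lambda_{AA'}\mathbf 1\{T_A,T_{A'}\in(iw,(i+1)w]\}.$$
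Here $\|u\|\le n^\tau m_k$ and $\|v\|\preceq\sqrt w$. By (4), $\mathbb Ev_A\ge\pi$ for a number $\pi=(1-o(1))w\ln n/n$. Hence $\langle\mathbb Eu,\mathbb Ev\rangle\ge\pi\,\mathbb E\Sigma_i$, and $(1-2\pi)^{\lfloor\ell/w\rfloor}\preceq n^{-2\tau}$.

We apply Lemma 1, iterate in $i$ and use (3). Since disjoint sets have different first visit times, we obtain
$$\mathbb E\Sigma_{\lfloor\ell/w\rfloor}\preceq n^{-2\tau}\mathbb E\Sigma_0+n^{-\gamma}m_k+\mathbb E\sum_{A,A'}\lambda_{AA'}\mathbf 1\{T_A<T_{A'}\le(T_A+w)\wedge\ell\}.\tag{7}$$

*Step 2: close visits.* In the last sum, the terms in which $A$ or $A'$ is $\delta$-crowded have total expectation at most $2m_kc_k(\delta)$. In every other term, $A$ is uncrowded and $q<T_{A'}-T_A\le2q$ for one of the $O(\ln n)$ values $q=2^j\lfloor\delta\rfloor\le w$, $j\ge0$.

Fix such a $q$, and cut $[1,\ell]$ into $O(n/q)$ intervals of length at most $\lceil q/2\rceil$. For one of them, $I$, with right endpoint $t$, put
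$$u_{A'}=\sum_A\lambda_{AA'}\mathbf 1\{T_A\in I,\ A\text{ uncrowded}\},\qquad v_{A'}=\mathbf 1\{A'\text{ is visited during }(t+q/2,\,t+2q]\}.$$
The terms with $T_A\in I$ sum to at most $\langle u,v\rangle$, and $u$ is $\mathcal F_{-\infty}^t$-measurable. The separation of uncrowded visit times gives $\|u\|\le\sum_{A'}u_{A'}\preceq q/\delta$. Also $\|v\|\preceq\sqrt q$ and $\mathbb Ev_{A'}\preceq w/n$. Finally, the sum of $\sum_{A'}u_{A'}$ over all the intervals $I$ is at most $\#M_k$.

By Lemma 1, the expected contribution of $q$ is therefore
$$\preceq\frac wn\,m_k+\frac nq\cdot q^{-b}\cdot\frac q\delta\cdot\sqrt q=m_k\Big(\frac wn+n^{2\gamma}q^{-\sigma}\Big)\preceq n^{-\gamma}m_k .$$
The last bound uses $q\ge\lfloor n^{\sigma/4}\rfloor$ and $3\gamma\le\sigma^2/4$. Together with (7), this proves the lemma. ∎

**Proposition 1.** *For $0\le k\le k_0$, we have $c_k(\delta_k)\preceq n^{-\gamma/2}$.*

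*Proof.* Let $r=\gamma/\tau$, which is an integer, and $\epsilon_j=n^{-\gamma+2\tau(1+j/r)}$. Then $n^{-\gamma}\delta_i=\delta_{i-r}$, and $\epsilon_j\le n^{-\gamma/2}$ for $j\le k_0$. We prove by induction on $j$ that
$$c_k(\delta_j)\preceq\epsilon_j\qquad(0\le j\le k\le k_0).\tag{8}$$
Fix $j$ and assume (8) for all smaller indices. For every $0\le i<j$ we then have
$$n^{2\tau}\big(n^{-\gamma}+c_i(\delta_{i-r})\big)\preceq\epsilon_j,\tag{9}$$
where $c_i(\delta_{i-r})=0$ if $i<r$.

Join two members $A,A'$ by an edge if they are disjoint, $T_A\vee T_{A'}\le2\ell$, and $|T_A-T_{A'}|\le\delta_j$. We prune this graph while moving into the past. Put $D_i=n^{(j-i)\tau}$ for $0\le i\le j$, and define:

- $\mathcal U_0$, the set of members that are not doubled;
- $\mathcal U_i'$, the set of members of $\mathcal U_i$ with fewer than $D_i$ neighbours in $\mathcal U_i$;
- $\mathcal U_{i+1}=\mathcal U_i'\cap M_{i+1}$, for $i<j$.

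The sets $\mathcal U_i'\subset\mathcal U_i\subset M_i$ depend only on $(X_t)_{t>-i\ell}$. Let $e_i$ be the expected number of ordered pairs of neighbours in $\mathcal U_i$, divided by $D_im_i$. Then
$$\mathbb E\#(\mathcal U_i\setminus\mathcal U_i')\le e_im_i.\tag{10}$$
Every member has $\preceq\delta_j$ neighbours, so $e_0\preceq n^{-\gamma}$.

For $i<j$, let $\lambda$ be the adjacency matrix of $\mathcal U_i'$ divided by $D_i$. Consider the reversed sequence $X'_t=X_{1-i\ell-t}$. It has the same set $M_i$ as $\mathbf X$, the matrix $\lambda$ is a function of $(X'_t)_{t\le0}$, and its times $1,\dots,\ell$ correspond to the block $(-(i+1)\ell,-i\ell]$. Apply Lemma 3 to this sequence. Since $D_{i+1}m_{i+1}=n^{-2\tau}D_im_i$, (9) gives
$$e_{i+1}\preceq e_i+\epsilon_j .$$
Hence $e_i\preceq\epsilon_j$ for all $i\le j$.

Let $k\ge j$. A member of $M_k\setminus\mathcal U_j'$ is either doubled or in one of the sets $\mathcal U_i\setminus\mathcal U_i'$. By (6), (10) and Lemma 2(3),
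$$\mathbb E\#(M_k\setminus\mathcal U_j')\preceq\epsilon_jm_k.\tag{11}$$

No two members of $\mathcal U_j'$ have distinct first visit times in $[1,2\ell]$ at distance at most $\delta_j$. If they were disjoint they would be neighbours, which $D_j=1$ forbids. If they met, they would be doubled.

Now order the distinct values of $T_A$, $A\in M_k$. By the preceding paragraph, the value of a $\delta_j$-crowded member either comes from $M_k\setminus\mathcal U_j'$ or immediately follows such a value. Each finite value corresponds to $\preceq1$ members. So (11) gives the required bound for $\mathbf X$, and the same argument applies to the reversed sequence. This proves (8). ∎

### 5.3. Proof of Theorem 1

Cut $(0,n]$ into $O(n^{2\gamma})$ windows $(t,t']$, where $t$ is a multiple of $w$ and $t'=(t+w)\wedge n$. Put $k(t)=\lfloor(t-g)^+/\ell\rfloor\le k_0$, and let $G_k$ be the event that $(0,k\ell]$ is typical. Consider
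$$\Phi(t)=\mathbb P\big(G_{k(t)}\text{ holds and some member contains none of }X_1,\dots,X_t,Y_{t+1},\dots,Y_n\big).$$
Then $\Phi(0)$ is the probability for the independent sample. By Lemma 2(2), $\Phi(n)$ differs by $o(1)$ from the probability for $\mathbb X_n$.

Fix a window, and write $k=k(t)$ and $M=M^\circ((0,k\ell])$. Let $\mathcal H$ be the set of members of $M$ missed by $\mathbf X$ during $(k\ell,t]$ and by $\mathbf Y$ during $(t',n]$. For $Z\in\{X,Y\}$, let $\chi_Z$ be the indicator that $\mathcal H\ne\emptyset$ and that $Z$ visits every member of $\mathcal H$ during the window. The events $G_k$ decrease, so telescoping gives
$$|\Phi(n)-\Phi(0)|\le\mathbb P(G_{k_0}^c)+\sum_{\text{windows}}|\mathbb E\chi_X-\mathbb E\chi_Y|.$$

Let $F$ be the union of the members of $\mathcal H$ and $F_0$ their intersection, both empty if $\mathcal H=\emptyset$. Let $N_Z$ be the number of pixels of $F_0$ visited by $Z$ during $(t+g,t']$. Let $E_Z$ be the event that, within the window, $Z$ visits $F$ twice or visits it at a time at most $t+g$.

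We always have $N_Z\preceq1$, and $\chi_Z=N_Z$ outside $E_Z$. Therefore
$$|\mathbb E\chi_X-\mathbb E\chi_Y|\preceq|\mathbb EN_X-\mathbb EN_Y|+\mathbb P(E_Y)+\mathbb P(E_X).\tag{12}$$
We show that the sum of each term over the windows is $\preceq$ a negative power of $n$.

*(a) Single visits.* Condition on $(Y_s)_{s>t'}$. Apply Lemma 1 to the indicator vector of the pixels of $F_0$, of norm $\preceq1$, and to that of the pixels visited during $(t+g,t']$, of norm at most $\sqrt w$. Only pixels contained in members of $\mathcal A$ are used. By (4), the probabilities that $\mathbf X$ and $\mathbf Y$ visit such a pixel differ by $\preceq(w/n)^2$. Hence
$$|\mathbb EN_X-\mathbb EN_Y|\preceq\alpha(g)\sqrt w+(w/n)^2 .$$
By (3), the sum over the windows is $\preceq n^{-2\gamma}$.

*(b) The event $E_Y$.* We have $t'\le(k+1)\ell+g+w$. So $\mathbf Y$ misses a given member during $(t',n]$ with probability at most $s_k$, for a number $s_k\preceq n^\tau/m_k$. It misses two disjoint members with probability at most $s_k^2$. Since $\#M\le n^\tau m_k$ and each member meets $\preceq1$ others,
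$$\mathbb E\#\mathcal H\preceq n^\tau,\qquad\mathbb E(\#\mathcal H)^2\preceq n^{4\tau}.\tag{13}$$
As $\mu(F)\preceq\#\mathcal H/n$, we get $\mathbb P(E_Y)\preceq n^{4\tau}(w/n)^2+n^\tau g/n$. The sum is $\preceq n^{4\tau-\gamma}$.

*(c) Early visits of $\mathbf X$.* Either $k\ell\le t-g$, or $t=0$ and $M$ is deterministic. By Lemma 1, the probability that $\mathbf X$ visits $F$ during $(t,t+g]$ is at most
$$s_k\,\mathbb E\#\{A\in M\text{ visited during }(t,t+g]\}\preceq s_k\big(m_kg/n+\alpha(g)\,n^\tau m_k\sqrt g\big).$$
The sum is $\preceq n^{2\tau-\gamma}$.

*(d) Two visits of $\mathbf X$.* Move the origin of time to $k\ell$. Then $M$ becomes $M_k$, and all windows with this value of $k$ lie in $[1,2\ell]$.

Suppose that $A,A'\in\mathcal H$ are visited at distinct times of the window. Then $T_A$ and $T_{A'}$ lie in the window. If $A$ meets $A'$, then $A$ is doubled. So one of two cases occurs:

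- $\mathcal H$ contains a doubled or $\delta_k$-crowded member whose first visit is in the window;
- $\mathcal H$ contains two disjoint uncrowded members whose first visits are in the window.

We sum over the windows with the given $k$. By (6) and Proposition 1, the first case contributes $\preceq s_km_kn^{-\gamma/2}\preceq n^{\tau-\gamma/2}$. In the second case, separation leaves $\preceq w/\delta_k$ choices of $A'$ for each $A$. Its contribution is
$$\preceq s_k^2\,m_k\,\frac w{\delta_k}\preceq\frac{n^{2\tau}w}{m_k\delta_k}\le n^{2\tau-\gamma}.$$

All the exponents obtained in (a)–(d) are negative, which proves the theorem. ∎

### 5.4. Proof of Theorem 2

*Discretisation.* Fix $y$, and put $v=(z_n+y)/n$ and $r(x)=(v/f(x))^{1/d}$. The pixels are the half-open cubes of a grid of side $h=n^{-1/d}(\ln n)^{-2}$.

Consider $x\in S$ such that $x+r(x)K\subset S$. Since $0$ is interior to $K$, we can choose $x'\in h\mathbb Z^d$ and $r'\in h\mathbb N$, within $O(h)$ of $x$ and $r(x)$, such that $x'+r'K\subset x+r(x)K$. Let $A_x$ be the union of the pixels contained in $x'+r'K$. For a constant $C$ depending only on $K$,
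$$x+(r(x)-Ch)K\subset A_x\subset x+r(x)K.$$

Let $\mathcal A_n$ be the family of the sets $A_x$. Each is determined by $(x',r')$, and $r(x)/h$ is of order $(\ln n)^{2+1/d}$. This gives the first condition of Definition 1. The uniform continuity of $f$ on $S$ gives $\mu(A_x)\sim v$ uniformly, so $(\mathcal A_n)$ is regular. For either sample,
$$\{V_n>v\}\subset\{\text{some member of }\mathcal A_n\text{ is empty}\}\subset\{nV_n\ge nv-C'/\ln n\}.\tag{14}$$
Under (A), the result follows from Theorem 1, (14), the independent case of (1), and the continuity of the Gumbel law.

*Conditions (B) and (T).* It suffices to prove the conclusion of Theorem 1 for this family. We keep the definitions of Subsection 5.1, with $\gamma$ now chosen small enough in terms of $b$, and we replace Lemma 1 by the following estimate.

Let $u,v$ be indexed by members, by their pixels, or by pairs of members. Suppose that $u$ is $\mathcal F_{-\infty}^t$-measurable, with coordinates in $[0,1]$ whose sum is at most a number $m\ge1$. Suppose that each coordinate of $v$ is an indicator determined by the visits to its indexing sets during $[t+g,t+n]$. Then
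$$|\mathbb E\langle u,v\rangle-\langle\mathbb Eu,\mathbb Ev\rangle|\preceq n^{-10\gamma}m.\tag{15}$$

Under (B), the left side is at most $m\beta(g)$, which gives (15).

Under (T), a coordinate of $v$ is a Boolean function of at most $2n$ indicators $\mathbf 1_E(X_s)$. Replace this function by its multilinear extension, and replace $\mathbf 1_E$ by $(1-\operatorname{dist}(\cdot,E)/e)^+$ with $e=g^{-b/2}$. The new function has values in $[0,1]$ and Lipschitz constant at most $2/e$. It differs from the old one with probability $\preceq ne$, because $f$ is bounded and $E$ is a union of $\preceq1$ cubes. Each covariance is thus $\preceq ne+n\theta(g)/e\preceq ng^{-b/2}$. There are $\preceq n^2$ coordinates and $b>6$, so (15) follows.

Estimate (15) can be used in place of the mixing bounds in Lemma 2(1)–(2) and in steps (a) and (c), none of which reverses time. Step (b) is unchanged. It remains to bound the probability of two visits of $\mathbf X$ to $F$ during $(t+g,t']$.

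Condition on $\mathbf Y$ and apply (15) with
$$u_{AA'}=\mathbf 1\{A,A'\in\mathcal H,\ \#\mathcal H\le n^{3\gamma}\},$$
and with $v_{AA'}$ the indicator that $A$ and $A'$ are visited at two distinct times of $(t+g,t']$. By (J), (13) and Markov's inequality, the probability is
$$\preceq n^{4\tau-6\gamma}+n^{4\tau}(w/n)^2+n^{-4\gamma}.$$
The sum over the $O(n^{2\gamma})$ windows is $\preceq n^{4\tau-2\gamma}$. ∎

### 5.5. Proof of Theorem 3

Choose $\kappa\in(0,1)$ such that $1-\kappa-(1+\kappa)^2/2>b$.

*A binary sequence.* For large $n$ put
$$L=\lfloor(1+\kappa)n\rfloor,\qquad p=(1+\kappa)\frac{\ln n}{n},\qquad a=n^{\kappa-2}.$$
Let $(\zeta_t)$ and $(\xi_t)$ be independent i.i.d. Bernoulli sequences with parameters $p$ and $a$. Define
$$W_t=\zeta_t\prod_{s=t-L+1}^t(1-\xi_s).$$
Each occurrence of $\xi_s=1$ forces $L$ zeros. Therefore
$$\mathbb P(W_1=\dots=W_n=0)\ge1-(1-a)^{L-n+1}\sim\kappa\,n^{\kappa-1}.\tag{16}$$

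We claim that the maximal correlation coefficients of $(W_t)$ are at most $q^{-b}$ when $n$ is large. They vanish for $q\ge L$, so it suffices to bound the first one by $L^{-b}$.

Let $\varphi$ and $\psi$ be centred functions with unit variance of $(W_t)_{t\le0}$ and $(W_t)_{t\ge1}$ respectively. Let $H$ be the least $h\in[1,L-1]$ with $\xi_{1-h}=1$, and $H=\infty$ if there is none. Then $\mathbb P(H=h)\le a$ for finite $h$, and $\mathbb P(H=\infty)\ge1/2$. Given $H$, the variables $\varphi$ and $\psi$ are independent. Write $\varphi_h,\psi_h$ for their means given $H=h$.

For finite $h$, the law of $(W_t)_{t\le0}$ given $H=h$ equals its law given $\zeta_{1-h}=\dots=\zeta_0=0$. The law of $(W_t)_{t\ge1}$ given $H=h$ equals its law given $H=\infty$ and $\zeta_1=\dots=\zeta_{L-h}=0$. By the Cauchy–Schwarz inequality,
$$|\varphi_h|\le(1-p)^{-h/2},\qquad|\psi_h|\le\sqrt2\,(1-p)^{-(L-h)/2},\qquad|\psi_\infty|\le\sqrt2 .$$
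Put $\varrho=aL(1-p)^{-L/2}$. Since $\varphi$ is centred, $\mathbb P(H=\infty)|\varphi_\infty|\le\varrho$. Hence
$$|\mathbb E\varphi\psi|\le2\sqrt2\,\varrho=n^{\kappa-1+(1+\kappa)^2/2+o(1)}\le L^{-b},$$
which proves the claim.

*The sequence $\mathbf X$.* Choose disjoint cubes $Q_j\subset[0,1]^d$, $j\ge1$. Let $n_j$ increase rapidly, let $L_j,p_j,a_j$ be the corresponding parameters, and put $N_j=\lfloor n_j^{1-\kappa/2}\rfloor$. The products $N_jp_j$ and $a_jL_j$ can be made arbitrarily small. We may thus require that
$$\sum_jN_jp_j\le\kappa/8,\qquad a_jL_j\le\kappa/8,$$
and that $Q_j$ contains $N_j$ disjoint translates of $p_j^{1/d}K$.

For each $j$ take $N_j$ copies of the binary sequence with $n=n_j$, all copies being independent. Let $\Lambda_t$ be the index of the copy equal to 1 at time $t$ if there is exactly one such copy, and let $\Lambda_t=0$ otherwise. Each copy of level $j$ is selected with the same probability $v_j\in[(1-\kappa/4)p_j,\,p_j]$.

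Assign disjoint translates of $v_j^{1/d}K$ in $Q_j$ to the copies of level $j$, and assign the rest of $[0,1]^d$ to the label 0. Using independent randomness, draw $X_t$ uniformly from the set assigned to $\Lambda_t$.

The sequence $\mathbf X$ is stationary with uniform marginal. For $q\ge1$, the probability that $(\Lambda_0,\Lambda_q)$ is a given pair of copies of levels $j,j'$ is at most $p_jp_{j'}\le4v_jv_{j'}$. Also $\mathbb P(\Lambda_0=0)\ge1/2$. So the bivariate densities are bounded by 4.

By the Csáki–Fischer theorem [3, Section 5], each maximal correlation coefficient of a countable family of independent sequences is the supremum of the corresponding coefficients of its components. Hence $\rho(q)\le q^{-b}$.

Finally $N_jn_j^{\kappa-1}\to\infty$. By (16) and independence, with probability tending to one some copy of level $j$ vanishes on $[1,n_j]$. On that event,
$$n_jV_{n_j}\ge n_jv_j\ge(1+\kappa/2)\ln n_j .\qquad∎$$

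### 5.6. Proof of Theorem 4

*Lower bound for $\widehat R_n$.* Under (A), every empirical frequency has variance $O(n^{-1/2})$. Only $n^{o(1)}$ cubes of the histogram meet $S$. With probability tending to one, all their frequencies are therefore within $n^{-1/8}$ of their means. By (H), we then have $\widehat f_n\le(1+(\ln n)^{-2})f$ on $S$ for large $n$.

If $R<R_*$, then $C_R(\mathbb X_n)\subset S$, so every ball in the definition of $\widehat R_n$ satisfies $\omega_ds^df(x)\le V_n$. Thus
$$\mathbb P(\widehat R_n\ge R_*)\ge\mathbb P\big((1+(\ln n)^{-2})\,nV_n\le z_n+y_n\big)-o(1).$$
By Theorem 2, the right side tends to $\exp(-e^{-y})$ in case 1 and to 1 in case 2.

*Upper bound for $\widehat R_n$.* Let $R_*<R<R'$ and choose $x\in C_R(S)\setminus S$. We claim that there is $e>0$ such that $B(x,e)\subset C_{R'}(E)$ for every $E\subset S$ with $d_H(E,S)\le e$.

Otherwise, compactness provides a closed ball of radius $R'$ that contains $x$ and whose interior misses $S$. Its image under the homothety of centre $x$ and ratio $R/R'$ lies in the union of that interior and $\{x\}$. The image is thus at positive distance from $S$. A small translation gives an open ball of radius $R$ that contains $x$ and misses $S$, contradicting $x\in C_R(S)$.

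We may take $e<\operatorname{dist}(x,S)$. By ergodicity, $d_H(\mathbb X_n,S)\to0$ almost surely. Eventually every hull of radius at least $R'$ therefore contains the empty ball $\mathring B(x,e)$, and
$$n\,\omega_de^d\widehat f_n(x)\ge n\,\omega_de^d/\ln n>z_n+y_n.$$
Hence $\widehat R_n\le R'$. This proves point 1 and the consistency in point 2.

*The rate.* Put $R=R_1/2$. In case 2, with probability tending to one, $R\le\widehat R_n/2<R_*$, and so $C_R(\mathbb X_n)\subset\widehat S_n\subset S$.

Let $\varepsilon=C(\ln n/n)^{2/(d+1)}$ and $c^2=R/50$. For $p$ in a maximal $3c\sqrt\varepsilon$-separated subset of $\partial S$, set
$$A_p=\{x:\ \|x-p\|\le c\sqrt\varepsilon,\ \ \varepsilon/4\le\langle p-x,\eta_p\rangle\le\varepsilon/2\}.$$
These sets are disjoint, lie in $S$ by the inside rolling property, and have volume of order $\varepsilon^{(d+1)/2}$. For $C$ large, $\mu(A_p)\ge2\ln n/n$. They then form a regular family, each member being a single pixel. The independent sample misses one of them with probability at most $1/n$. By Theorem 1, with probability tending to one, $\mathbb X_n$ meets all of them. We may also assume that $d_H(\mathbb X_n,S)\le R/2$.

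Suppose that a ball $\mathring B(O,R)$ misses $\mathbb X_n$ and meets $S\ominus\varepsilon B$. Then $\delta=R-\operatorname{dist}(O,S)$ lies in $[\varepsilon,R/2]$, and $O=p'+(R-\delta)\eta_{p'}$ for some $p'\in\partial S$. Choose $p$ in the separated set with $\|p-p'\|\le3c\sqrt\varepsilon$. For $x\in A_p$, (2) gives
$$\|x-p'\|^2\le16c^2\varepsilon,\qquad\langle p'-x,\eta_{p'}\rangle\le\varepsilon/2+4c^2\varepsilon/R .$$
Consequently
$$\|x-O\|^2\le24c^2\varepsilon+R\varepsilon+(R-\delta)^2\le R^2-(R/2-24c^2)\varepsilon<R^2 .$$
The empty ball would contain $A_p$, a contradiction. Hence $S\ominus\varepsilon B\subset\widehat S_n\subset S$.

As in [2, Corollary 1], these inclusions give both Hausdorff bounds. Every point of $S\setminus\widehat S_n$ or of $\partial\widehat S_n$ lies on a segment $[p-\varepsilon\eta_p,\,p]$ with $p\in\partial S$. Each such segment starts in $\widehat S_n$ and meets $\partial\widehat S_n$. ∎

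## 6. Conclusion and perspectives

Under (H) and (J), the maximal spacing of a strongly mixing sequence has the same limit law as in the independent case when $b>1/2$, and may fail to have it for any $b<1/2$. Above the threshold, the spacing rule for choosing $R$ can be used with the critical values of the independent case.

Three questions are left open. We do not decide the boundary case $b=1/2$. The exponent $6$ in (T) comes from a crude approximation and is not claimed to be optimal. Finally, Remark 1 suggests that when (J) fails because the process lingers near its current position, an extremal index should enter the normalisation.

## References

[1] C. Aaron, A. Cholaquidis and R. Fraiman. A generalization of the maximal-spacings in several dimensions and a convexity test. *Extremes*, 20:605–634, 2017.

[2] C. Aaron, P. Doukhan and L. Reboul. Set estimation under dependence.

[3] R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys*, 2:107–144, 2005.

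[4] J. Dedecker and P. Doukhan. A new covariance inequality and applications. *Stochastic Processes and their Applications*, 106:63–80, 2003.

[5] P. Deheuvels. Strong bounds for multidimensional spacings. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 64:411–424, 1983.

[6] H. Dehling and W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability*, 10:689–701, 1982.

[7] S. Janson. Maximal spacings in several dimensions. *Annals of Probability*, 15:274–280, 1987.

[8] S. Kallel and S. Louhichi. Topological reconstruction of compact supports of dependent stationary random variables. *Advances in Applied Probability*, 2024.

[9] M. R. Leadbetter, G. Lindgren and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[10] S. Louhichi. Gumbel convergence for maximal packing distances from uniform random samples. arXiv:2609.10607, 2026.

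[11] P.-A. Meyer. Démonstration simplifiée d'un théorème de Knight. In *Séminaire de Probabilités V*, Lecture Notes in Mathematics 191. Springer, 1971.

[12] M. D. Penrose. Record times for coverage thresholds and maximal spacings. arXiv:2608.19104, 2026.

[13] A. Rodríguez Casal. Set estimation under convexity type assumptions. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 43:763–774, 2007.

[14] A. Rodríguez-Casal and P. Saavedra-Nieves. A fully data-driven method for estimating the shape of a point cloud. *ESAIM: Probability and Statistics*, 20:332–348, 2016.

[15] A. Rodríguez-Casal and P. Saavedra-Nieves. Spatial distribution of invasive species: an extent of occurrence approach. *TEST*, 31:416–441, 2022.

[16] G. Walther. On a generalization of Blaschke's rolling theorem and the smoothing of surfaces. *Mathematical Methods in the Applied Sciences*, 22:301–316, 1999.
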